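\documentclass[envcountsame,envcountsect,11pt]{llncs}
\usepackage[a4paper,margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\dm}[1]{\langle #1\rangle}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\sm}{\mathit{sum}}
\newcommand{\is}{\!:\!}
\title{A Quadratic Lower Bound on Cache Keys\\ in Tableaux for Hybrid PDL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Nguyen's ExpTime tableau procedure for hybrid PDL stores the unsatisfiability of a node relative to a whole description of the named states. We prove that this is unavoidable for labelled tableaux that may use any strategy, cuts, unsatisfiability cores and subsumption, but no starred formulas outside the Fischer--Ladner closure. For $n\ge5$ and $1\le k\le n$ we give an unsatisfiable ABox of size $O(n)$, with $k$ nominals inside its formulas, such that every refutation whose cache keys are shorter than $kn/3$ has at least $2^{2^n-kn}$ nodes. Suppose further that each key has the usual form: facts about the named states and the label of one unnamed state. Then omitting even one of $kn$ particular facts from each key forces doubly exponential size, and a refutation of size $2^{\mathrm{poly}(n)}$ needs $(3/2)^{kn}2^n/\mathrm{poly}(n)$ cache entries. For ABoxes without eventualities, which include ours, keys of length $O((k+1)n)$ and $2^{O((k+1)n)}$ entries always suffice.
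\end{abstract}

\section{Introduction}

Propositional dynamic logic (PDL)~\cite{FL} is a modal logic of programs that also serves as a description logic. Its hybrid extension HPDL adds nominals, which are formulas true at exactly one state. Satisfiability is ExpTime-complete for both logics~\cite{FL,Pratt79,SV}.

Tableau procedures reach the ExpTime bound by remembering what they have already refuted. This idea underlies the procedures of Pratt for PDL~\cite{Pratt80}, of Donini and Massacci and of Gor\'e and Nguyen for $\mathcal{ALC}$~\cite{DM,GN}, and of Nguyen and Sza{\l}as for PDL with ABoxes~\cite{NS}. In these procedures, the entry for an unnamed state is found by the label of that state alone. It is derived once and remains valid throughout the search.

With nominals, whether a label can be realized may depend on what has been decided about the named states. Kaminski, Schneider and Smolka~\cite{KSS} fix those decisions first and then run Pratt's elimination method. Gor\'e et al.~\cite{GKPS} combine nominals with global caching for coalgebraic logics. The goal-directed procedure of Kaminski and Smolka for HPDL~\cite{KS} shares no results between branches and has a NExpTime bound. Nguyen~\cite{Ng} obtained an ExpTime tableau procedure for HPDL by letting a node $v$ be \emph{closed with respect to} a complex state $u$, that is, an expanded version of the input ABox. In effect, his cache is indexed by the pairs $(u,v)$. He lists the propagation of unsatisfiability cores among the optimizations still to be implemented. One may hope that a small part of $u$ would then suffice, so that one entry could serve many complex states.

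In this article, we show that this hope fails in the worst case. We consider refutations in a liberal labelled tableau system and call a set of assertions a \emph{key} if its refutation is reused. The main restriction of the system is that starred formulas must come from the closure of the input. For $n\ge5$ and $1\le k\le n$ we construct an ABox of size $O(n)$ whose formulas contain $k$ nominals, and prove the following (Theorem~\ref{thm:lower}).
\begin{itemize}
\item If all keys are shorter than $kn/3$, the refutation has doubly exponential size. Here keys may mention several unnamed states and new star-free combinations of formulas.
\item If all keys have the form used in~\cite{Ng}, then a refutation of exponential size has a key that decides \emph{all} of $kn$ facts about the named states.
\item For keys of that form, the number of entries is, up to a polynomial factor, at least the product of $(3/2)^{kn}$ and $2^n$ in every refutation of exponential size. The first factor comes from the complex states and the second from the unnamed states.
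\end{itemize}
For ABoxes without eventualities, the bounds are tight up to constant factors in the key length and in the exponents (Theorem~\ref{thm:upper}). With $k=n$, the keys must be quadratically longer than the input. Without nominals inside formulas, linear keys suffice, however many states the ABox names. The lower bounds use no complexity assumption.

We know of no earlier lower bound on the keys of a cache for a logic with nominals. The closest work is on propositional proofs. Beame et al.~\cite{BIPS} treat caching algorithms as proof systems. Buss, Hoffmann and Johannsen~\cite{BHJ} and Ben-Sasson and Johannsen~\cite{BJ} prove exponential lower bounds for resolution trees that reuse only narrow lemmas, and our model is a modal version of theirs. Razborov~\cite{Raz} showed that restricting width can force doubly exponential tree-like refutations; see also~\cite{BN}. Our proof uses an adversary in the style of Pudl\'ak~\cite{Pud} and random restrictions as in Beame and Pitassi~\cite{BP}. The upper bound recasts the elimination method of~\cite{Pratt79,KSS} and is included to show tightness.

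Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:ref} defines refutations and states the theorems. Section~\ref{sec:ex} presents the hard ABoxes, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}

\subsection{Hybrid Propositional Dynamic Logic}

Formulas are taken in negation normal form (NNF). With $p$ a proposition, $a$ a nominal and $\sigma$ an atomic program, the syntax is
\begin{align*}
\varphi &::= \top\mid\bot\mid p\mid\neg p\mid a\mid\neg a\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\dm\alpha\varphi\mid[\alpha]\varphi,\\
\alpha &::= \sigma\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*\mid\varphi?
\end{align*}
We write $\ov\varphi$ for the NNF of $\neg\varphi$ and use $\to$, $\leftrightarrow$ and $\oplus$ (exclusive or) as abbreviations. Kripke models and their semantics are standard. Each nominal denotes one state, and different nominals may denote the same state.

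An \emph{ABox} $\Gamma$ is a finite set of \emph{assertions} $a\is\varphi$ and $\sigma(a,b)$. Its \emph{size} is the number of occurrences of symbols in it. A nominal is \emph{internal} to $\Gamma$ if it occurs inside a formula $\varphi$ of $\Gamma$. An \emph{eventuality} is a formula $\dm{\alpha^*}\psi$. A formula or ABox is \emph{eventuality-free} if it has no star in the program of a diamond or in a test.

The \emph{closure} $\cl(\Gamma)$ is the least set that contains the formulas of $\Gamma$ and is closed under subformulas (including those in tests), under $\varphi\mapsto\ov\varphi$, and under
\[
[\alpha;\beta]\psi\mapsto[\alpha][\beta]\psi,\qquad
[\alpha\cup\beta]\psi\mapsto[\alpha]\psi,\,[\beta]\psi,\qquad
[\alpha^*]\psi\mapsto[\alpha][\alpha^*]\psi.
\]
Its cardinality is linear in the size of $\Gamma$~\cite{FL}. A \emph{$\Gamma$-formula} is built from members of $\cl(\Gamma)$, arbitrary nominals and negated nominals by $\land$, $\lor$ and the modalities $[\sigma]$, $\dm\sigma$ with $\sigma$ atomic.

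\subsection{Pre-models}

A tableau unfolds a star only at states that it has already created. The following notion captures this.

\begin{definition}\em
A \emph{pre-model} for $\Gamma$ is a Kripke model together with an arbitrary set of states as the value of each $[\alpha^*]\psi\in\cl(\Gamma)$. Atoms, Boolean connectives and boxes with atomic programs are evaluated as usual. The formulas $[\alpha;\beta]\psi$, $[\alpha\cup\beta]\psi$ and $[\varphi?]\psi$ have the values of $[\alpha][\beta]\psi$, $[\alpha]\psi\land[\beta]\psi$ and $\ov\varphi\lor\psi$, respectively. The value of $\dm\alpha\psi$ is the complement of that of $[\alpha]\ov\psi$.

A state is \emph{regular} if it satisfies $[\alpha^*]\psi\leftrightarrow(\psi\land[\alpha][\alpha^*]\psi)$ for every $[\alpha^*]\psi\in\cl(\Gamma)$.
\end{definition}

A Kripke model with its usual semantics is a pre-model in which all states are regular.

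\section{Refutations with a Cache}\label{sec:ref}

Fix an ABox $\Gamma$. Nominals that do not occur in $\Gamma$ are called \emph{fresh}. They stand for the unnamed states of a tableau.

\subsection{The Data Structure}

\begin{definition}\em
A \emph{line} is an ABox whose formulas are $\Gamma$-formulas. Its \emph{context} consists of its assertions $a\is\varphi$ such that $a$ occurs in $\Gamma$ and $\varphi\in\cl(\Gamma)$. The other assertions form its \emph{body}. A line is \emph{plain} if its body is $\{y\is\varphi\mid\varphi\in Y\}$ for one fresh nominal $y$ and some $Y\subseteq\cl(\Gamma)$.
\end{definition}

We measure length so that each member of the closure counts as a single symbol. The \emph{weight} $\|\varphi\|$ of a $\Gamma$-formula is $1$ if $\varphi\in\cl(\Gamma)$ or $\varphi$ is a possibly negated nominal. Otherwise, it is $1$ plus the weights of the immediate subformulas. An assertion $x\is\varphi$ has weight $\|\varphi\|$, an assertion $\sigma(x,y)$ has weight $1$, and weights are summed over sets of assertions.

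\subsection{Tableau Rules}

There are three rules. Each has one line as its premise and a list of lines as its conclusions.
\begin{description}
\item[(local)] From $X$ to $X_1\mid\dots\mid X_m$, with $m\ge0$, under two conditions. First, every nominal of each $X_i$ occurs in $X$ or $\Gamma$. Second, if a pre-model satisfies $X$ and the nominals of $X$ and $\Gamma$ denote regular states in it, then it satisfies some $X_i$.
\item[(witness)] From $X$ to $X\cup\{\sigma(x,y),\,y\is\varphi\}$, where $x\is\dm\sigma\varphi\in X$, $\sigma$ is atomic, and $y$ occurs neither in $X$ nor in $\Gamma$.
\item[(rename)] From $X\vartheta$ to $X$, where the substitution $\vartheta$ replaces fresh nominals by arbitrary nominals.
\end{description}

\begin{definition}\em\label{def:ref}
A \emph{refutation} of $\Gamma$ is a finite directed multigraph whose nodes carry lines, such that:
\begin{enumerate}
\item there is a root with line $\Gamma$ and no incoming edge, from which all nodes are reachable;
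\item each node is assigned a rule instance whose premise is its line, and has one outgoing edge for each conclusion, leading to a node with that line;
\item every cycle visits a line containing an assertion $x\is\dm{\alpha^*}\psi$.
\end{enumerate}
Its \emph{size} is the number of nodes. A node with at least two incoming edges is \emph{cached}, and its line is a \emph{key}.
\end{definition}

Acyclic refutations are sound, since a satisfiable premise has a satisfiable conclusion. The third condition admits loop checks for unfulfilled eventualities. It is weaker than the usual trace conditions and does not by itself ensure soundness. This only strengthens a lower bound, and our upper bound uses no cycles.

The rule (local) includes the usual static rules, clashes ($m=0$), the identification of states through nominals, and cuts on arbitrary $\Gamma$-formulas. It also includes passing to a subset of a line, which is how an unsatisfiability core is used. A cache hit by subsumption is such a step followed by (rename).

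The terminology of~\cite{Ng} translates as follows, with the Fischer--Ladner closure in place of automata and an assertion $a\is b$ in place of a nominal replacement. Re-expansion is a sequence of cuts. The transitional rule is (witness) followed by (local) and (rename). A simple node $v$ that is closed with respect to $u$ is the line consisting of the full label of $u$ and the label of $v$, the latter asserted at a fresh nominal. This line is plain when $\Gamma$ has no assertions $\sigma(a,b)$, as in our examples.

\subsection{Bounds on the Cache}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $n\ge5$ and $1\le k\le n$. There is an unsatisfiable, eventuality-free ABox $\Gamma_{k,n}$ of size $O(n)$, with internal nominals $a_1,\dots,a_k$, one further nominal, and $p_1,\dots,p_n$ among its propositions, such that the following holds for every refutation of $\Gamma_{k,n}$ with $S$ nodes, $C$ of them cached.
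\begin{enumerate}
\item If every key has weight less than $kn/3$, then $S\ge2^{2^n-kn}$.
\item If every key is plain and, for some $i$ and $t$ depending on the key, contains neither $a_i\is p_t$ nor $a_i\is\neg p_t$, then $S\ge2^{2^n-O(n)}$.
\item If every key is plain, then
$\bigl(1+(2/3)^{kn}C\bigr)\bigl(\log_2S+O(n)\bigr)\ge2^n$.
\item If the body of every key has weight at most $kn/18$, then
$\bigl(1+e^{-kn/18}C\bigr)\bigl(\log_2S+kn\bigr)\ge2^n$.
\end{enumerate}
The hidden constants are absolute.
\end{theorem}

By part~2 with $k=1$, one internal nominal already defeats a cache that stores only labels of unnamed states. By part~3, a refutation with plain keys and size $2^{\mathrm{poly}(n)}$ has $C\ge(3/2)^{kn}2^n/\mathrm{poly}(n)$ for large $n$. This bound counts entries, so it does not depend on how the contexts are encoded.

\begin{theorem}[Upper Bounds]\label{thm:upper}
Let $\Gamma$ be an unsatisfiable, eventuality-free ABox of size $n$ with $m$ nominals, $k$ of them internal. Then $\Gamma$ has an acyclic refutation of size $2^{O(mn)}$ with $2^{O((k+1)n)}$ cached nodes, whose keys are plain and have weight $O((k+1)n)$. It also has an acyclic refutation of size $2^{2^{O(n)}}$ with no cached node.
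\end{theorem}

Taking $k=n$ in Theorem~\ref{thm:lower} gives the following threshold.

\begin{corollary}
For unsatisfiable, eventuality-free ABoxes of size at most $n$, keys of weight $O(n^2)$ suffice for refutations of size $2^{O(n^2)}$. There is an $\varepsilon>0$ such that, with keys of weight at most $\varepsilon n^2$, the worst-case size of a smallest refutation is $2^{2^{\Theta(n)}}$, as it is with no cache.
\end{corollary}

\section{The Hard ABoxes}\label{sec:ex}

Put $N=kn$ and $L=2^n$. Since $n\ge5$, we have $N<L$. The nominals $a_1,\dots,a_k$ hold $N$ bits: for $1\le i\le k$, $1\le t\le n$ and $j=(i-1)n+t$, the bit $b_j$ is the truth value of $p_t$ at $a_i$.

For each $z\in\mathbb Z_L$, the ABox demands a path that first makes $L$ idle steps and then adds $b_1,\dots,b_N$ to $z$, one bit at a time. The result must be nonzero modulo $L$, which fails for one $z$. Each idle step may use either of two programs, so following the path without a cache costs $2^L$ branches. On the other hand, flipping any one bit changes which path fails.

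The atomic programs are $\delta_0,\delta_1,\tau_0,\tau_1,\theta$ and $\varrho$. We abbreviate
\[
\delta=\delta_0\cup\delta_1,\qquad\tau=\tau_0\cup\tau_1,\qquad\pi=\delta\cup\tau\cup\theta.
\]
Besides $p_1,\dots,p_n$, we use the \emph{control propositions} $s$, $d$, $g$, $q_1,\dots,q_{k+1}$, $r_1,\dots,r_n$, and those of two binary counters $\ell$ and $z$. A counter $o\in\{\ell,z\}$ has bits $o_0,\dots,o_{n-1}$ and carries $o'_0,\dots,o'_n$. Define
\begin{align*}
\mathit{Carry}(o)&=o'_0\land\textstyle\bigwedge_{i<n}\bigl(o'_{i+1}\leftrightarrow(o'_i\land o_i)\bigr),\\
\mathit{Set}(\alpha,p,\gamma)&=(\gamma\to[\alpha]p)\land(\ov\gamma\to[\alpha]\neg p),\\
\mathit{Inc}(\alpha,o)&=\textstyle\bigwedge_{i<n}\mathit{Set}(\alpha,o_i,o_i\oplus o'_i),\\
\mathit{Keep}(\alpha,o)&=\textstyle\bigwedge_{i<n}\mathit{Set}(\alpha,o_i,o_i).
\end{align*}
Given $\mathit{Carry}(o)$, the proposition $o'_n$ says that $o=L-1$, and $\mathit{Inc}(\alpha,o)$ says that $\alpha$ increments $o$ modulo $L$. Let $\chi$ be the conjunction of the following \emph{axioms}.
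\begin{description}
\item[(A1)] $\mathit{Carry}(\ell)$, \ $\mathit{Carry}(z)$, \ $\mathit{Inc}(\delta,\ell)$, \ $\mathit{Keep}(\delta\cup\tau_0,z)$, \ $\mathit{Inc}(\tau_1\cup\theta,z)$.
\item[(A2)] $s\to\dm\theta s$, \ $s\to(d\land\bigwedge_{i<n}\neg\ell_i)$.
\item[(A3)] $d\to\dm\delta\top$, \ $\neg\ell'_n\to[\delta]d$, \ $\ell'_n\to[\delta](q_1\land r_1)$.
\item[(A4)] $r_t\to(g\land[\tau]r_{t+1})$ for $t<n$, \ $r_n\to[\tau]r_1$, \\
$(q_i\land g)\to[\tau]q_i$ and $(q_i\land r_n)\to[\tau]q_{i+1}$ for $i\le k$.
\item[(A5)] $q_i\to\dm\varrho a_i$ for $i\le k$, \\
$(r_t\land\dm\varrho p_t)\to\dm{\tau_1}\top$ and $(r_t\land\dm\varrho\neg p_t)\to\dm{\tau_0}\top$ for $t\le n$.
\item[(A6)] $q_{k+1}\to\bigvee_{i<n}z_i$.
\end{description}
We set
\[
\Gamma_{k,n}=\{\,a_0\is s,\ \ a_0\is[\pi^*]\chi\,\}.
\]
This ABox is eventuality-free and has size $O(n)$.

To see that it is unsatisfiable, suppose that it has a model, with bits $b_1,\dots,b_N$. Every state reachable from $a_0$ by $\pi$ satisfies $\chi$. By (A1) and (A2), some such state satisfies $d$ and has $\ell=0$ and $z\equiv-(b_1+\dots+b_N)\pmod L$. By (A1) and (A3), a $\delta$-path of length $L$ leads from it to a state with the same $z$ that satisfies $q_1\land r_1$.

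Now consider a reachable state satisfying $q_i\land r_t$ with $i\le k$, and let $j=(i-1)n+t$. By (A5) it has a $\tau_{b_j}$-successor. By (A1) and (A4), this successor has the counter value $z+b_j$ and satisfies $q_i\land r_{t+1}$ if $t<n$, and $q_{i+1}\land r_1$ if $t=n$. After $N$ such steps we reach a state with $q_{k+1}$ and $z=0$, contradicting (A6).

\section{Proofs}\label{sec:proofs}

In Sections~\ref{sec:pre}--\ref{sec:lower}, let $\Gamma=\Gamma_{k,n}$.

\subsection{A Family of Pre-models}\label{sec:pre}

For $\bb=(b_1,\dots,b_N)\in\{0,1\}^N$ and $\cc=(c_0,\dots,c_{L-1})\in\{0,1\}^L$, we define a pre-model $\mM_{\bb,\cc}$. We call these $N+L$ bits \emph{switches}. The set of states does not depend on them and is as follows, with $z$ ranging over $\mathbb Z_L$.
\begin{itemize}
\item $D(\ell,z)$ for $0\le\ell<L$. The counters hold $\ell$ and $z$, the proposition $d$ is true, and $s$ is true iff $\ell=0$.
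\item $R(j,z)$ for $1\le j\le N+1$. Write $j=(i-1)n+t$ with $1\le t\le n$. The counters hold $0$ and $z$, the propositions $q_i$ and $r_t$ are true, and $g$ is true iff $t<n$.
\item $A_i$ for $1\le i\le k$. Both counters hold $0$, and $p_t$ is true iff $b_{(i-1)n+t}=1$.
\end{itemize}
The carries are set so that $\mathit{Carry}(\ell)$ and $\mathit{Carry}(z)$ hold. All other propositions are false. The nominal $a_0$ denotes $D(0,0)$, and $a_i$ denotes $A_i$ for $i\ge1$. Reading $D(L,z)$ as $R(1,z)$, the edges are
\begin{align*}
D(0,z)&\xrightarrow{\ \theta\ }D(0,z+1),&
D(\ell,z)&\xrightarrow{\ \delta_{c_\ell}\ }D(\ell+1,z),\\
R(j,z)&\xrightarrow{\ \tau_{b_j}\ }R(j+1,z+b_j),&
R(j,z)&\xrightarrow{\ \varrho\ }A_{\lceil j/n\rceil},
\end{align*}
for $\ell<L$ and $j\le N$. The only starred box in $\cl(\Gamma)$ is $[\pi^*]\chi$, and we declare it true at every state.

By inspection, (A1)--(A5) hold everywhere, and (A6) fails exactly at $R(N+1,0)$. Hence $R(N+1,0)$ is the only state that is not regular. The pre-model satisfies $\Gamma$, and the only eventuality among the $\Gamma$-formulas, $\dm{\pi^*}\ov\chi$, is false everywhere.

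Each atomic program is a partial function. The edges leaving a state depend on at most one switch, its \emph{own} switch. This is $c_\ell$ for $D(\ell,z)$ and $b_j$ for $R(j,z)$ with $j\le N$.

\begin{lemma}\label{lem:cl}
The truth value of $\varphi\in\cl(\Gamma)$ at a given state depends on at most two switches. At $D(\ell,z)$ it depends only on $c_\ell$. At $A_i$ it depends on no switch, unless $\varphi$ is some $p_t$ or $\neg p_t$.
\end{lemma}

\begin{proof}
Up to negation, $\varphi$ is of one of three kinds. If it is $[\pi^*]\chi$ or $[\alpha][\pi^*]\chi$, it is true everywhere. If it is a conjunction of axioms, its value does not depend on the switches, as observed above.

Otherwise, $\varphi$ is a subformula of one axiom or arises from one by splitting a union. Then it has modal depth at most one and mentions at most one $p_t$. This $p_t$ is in the scope of a $\varrho$-modality unless $\varphi$ is $p_t$ or $\neg p_t$. The control propositions and nominals do not depend on the switches. So the value of $\varphi$ at a state depends only on the state's own switch and on the value of $p_t$ at the state itself or at its $\varrho$-successor. The states $D(\ell,z)$ have no $\varrho$-successor and falsify every $p_t$, and the states $A_i$ have no successors. \qed
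\end{proof}

A \emph{scene} is a triple $(\bb,\cc,\lambda)$, where $\lambda$ maps the fresh nominals to states. It \emph{satisfies} a line $X$ if $\mM_{\bb,\cc}$ does when the fresh nominals are interpreted by $\lambda$. We say that $X$ \emph{fixes} the position $j=(i-1)n+t$ if it contains $a_i\is p_t$ or $a_i\is\neg p_t$.

\begin{lemma}\label{lem:dep}
Let a scene satisfy a line $X$ that has $f$ fresh nominals and a body of weight $w$. There is a set $K$ of switches with $|K|\le2w$ and $|K|+f\le3w$ such that $X$ remains satisfied whenever we leave unchanged $\lambda$, the switches in $K$, the switch $c_0$, and the $b_j$ with $j$ fixed by $X$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cl}, the context remains satisfied. For a $\Gamma$-formula $\varphi$ and a state, we choose by induction a set of switches whose current values determine the truth value of $\varphi$ there. For a member of the closure we take the at most two switches of Lemma~\ref{lem:cl}. For a possibly negated nominal we take none. For a Boolean connective we take the union. For $[\sigma]\psi$ or $\dm\sigma\psi$ we take the state's own switch and, if there is a $\sigma$-successor, the set for $\psi$ at that unique successor.

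The size of this set plus the number of fresh nominals in $\varphi$ is at most $2\|\varphi\|$. Counting also $x$, an assertion $x\is\varphi$ contributes at most $3\|\varphi\|$ to $|K|+f$. An assertion $\sigma(x,y)$ contributes at most one switch and two nominals. Let $K$ be the union of the sets for the assertions of the body. \qed
\end{proof}

Put $\sm_j(\bb)=b_j+\dots+b_N$, so that $\sm_{N+1}(\bb)=0$. The \emph{critical path} of $\bb$ is $e_0,\dots,e_{L+N}$, where
\[
e_\ell=D(\ell,-\sm_1(\bb))\quad(0\le\ell<L),\qquad
e_{L+j-1}=R(j,-\sm_j(\bb))\quad(1\le j\le N+1).
\]
It ends at the irregular state. For $h\ge1$, the only edge entering $e_h$ comes from $e_{h-1}$. The \emph{depth} of a line in a scene is the largest $h$ such that a nominal of the line denotes $e_h$, or $0$ if there is no such $h$. It does not depend on $\cc$, and the nominals of $\Gamma$ never make it positive.

\subsection{Moving the Critical Path}

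A \emph{restriction} is a vector $\eta\in\{0,1,*\}^N$. A vector $\bb$ \emph{extends} $\eta$ if $b_j=\eta_j$ whenever $\eta_j\ne*$. A position $j$ is \emph{open} in a line if $\eta_j=*$ and the line does not fix $j$.

\begin{definition}\em
A line $X$ whose body has weight $w$ is \emph{tight} for $\eta$ if:
\begin{enumerate}
\item its assertions $a_i\is p_t$ and $a_i\is\neg p_t$ with $i\ge1$ all hold for some $\bb$ extending $\eta$;
\item it has no open position if it is plain, and at most $3w$ open positions otherwise.
\end{enumerate}
\end{definition}

The next lemma says that a key that is not tight loses all progress along the idle part of the critical path.

\begin{lemma}\label{lem:escape}
Suppose that $\bb$ extends $\eta$, the scene $(\bb,\cc,\lambda)$ satisfies $X$ with depth less than $L$, and $X$ is not tight for $\eta$. Then there is a $\bb'$ extending $\eta$ such that $(\bb',\cc,\lambda)$ satisfies $X$ with depth $0$.
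\end{lemma}

\begin{proof}
The first condition of tightness holds, so the second fails.

Let $X$ be plain. We may assume that the depth is positive. Then the only fresh nominal of $X$ denotes a state $D(h,-\sm_1(\bb))$. Flip one open position. By Lemma~\ref{lem:cl}, $X$ remains satisfied. The sum changes by one, so this state is no longer on the critical path.

Now let $X$ be non-plain, with $w$, $f$ and $K$ as in Lemma~\ref{lem:dep}. Let $F$ be the set of open positions $j$ such that the switch $b_j$ is not in $K$. Then $|F|>3w-|K|\ge f$. Call $\bb'$ a \emph{candidate} if it agrees with $\bb$ outside $F$. Every candidate extends $\eta$ and keeps $X$ satisfied.

For $1\le j\le N+1$, let $T_j$ be the set of integers $\sm_j(\bb')$, where $\bb'$ ranges over the candidates such that no nominal of $X$ denotes any state $R(j',-\sm_{j'}(\bb'))$ with $j'\ge j$. As the depth is less than $L$, we have $\sm_j(\bb)\in T_j$. Thus every $T_j$ is nonempty, and $T_{N+1}=\{0\}$.

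To obtain $T_j$ from $T_{j+1}$, first form $T_{j+1}+b_j$ if $j\notin F$, and $T_{j+1}\cup(T_{j+1}+1)$ if $j\in F$. In the second case the cardinality grows by at least one, since $T_{j+1}$ is a nonempty finite set of integers. Then delete each $\mu$ for which a nominal of $X$ denotes $R(j,-\mu)$. All the values lie in $\{0,\dots,N\}$ and so are distinct modulo $L$. Hence each nominal causes at most one deletion. If $f_R$ nominals of $X$ denote $R$-states, we get
\[
|T_1|\ \ge\ 1+|F|-f_R\ >\ f-f_R.
\]
At most $f-f_R$ fresh nominals of $X$ denote $D$-states. So there is a $\mu\in T_1$ such that none of them denotes a state $D(\ell,-\mu)$. A candidate witnessing $\mu\in T_1$ gives depth $0$. \qed
\end{proof}

\subsection{The Lower Bounds}\label{sec:lower}

\begin{lemma}\label{lem:main}
Consider a refutation of $\Gamma$ with $S$ nodes in which the body of every key has weight at most $w$. Let $\eta$ be a restriction, and let $B$ be the number of cached nodes whose keys are tight for $\eta$. Then
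\[
(B+1)(\log_2S+2w+1)\ \ge\ L.
\]
\end{lemma}

\begin{proof}
All scenes in this proof have $\bb$ extending $\eta$. Call the root and the cached nodes \emph{anchors}. The \emph{level} of an anchor is the least depth of its line in a scene that satisfies it, or $\infty$ if there is no such scene. The root has level $0$. By Lemma~\ref{lem:escape}, an anchor whose level is in $\{1,\dots,L-1\}$ has a tight key. Thus at most $B+1$ levels below $L$ occur, and $0$ is one of them. It follows that there are integers $0\le h<h'\le L$ with
\[
h'-h\ge L/(B+1)
\]
such that no anchor has a level strictly between $h$ and $h'$. Call an anchor \emph{low} if its level is at most $h$.

\smallskip\noindent\emph{Walks.}
A \emph{walk} starts at a low anchor, with a scene that satisfies its line with depth at most $h$. It keeps $\bb$ and $\cc$ fixed and follows edges of the refutation so that the current line is always satisfied.
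\begin{itemize}
\item At (local), it takes the first satisfied conclusion.
\item At (rename), it lets each fresh $y$ denote the state previously denoted by $\vartheta(y)$.
\item At (witness), it lets $y$ denote the unique $\sigma$-successor of the state denoted by $x$.
\end{itemize}
The walk stops as soon as the depth reaches $h'$, and is then \emph{complete}. Otherwise, it stops upon entering a cached node.

While the depth is less than $h'$, all nominals of the line and of $\Gamma$ denote regular states. So the required conclusion of (local) exists, and in particular the walk never gets stuck at a leaf. Every walk is finite, because it cannot enter the root and the first node that it entered twice would be cached.

Only (witness) can increase the depth. It does so by exactly one, since $e_{\ell+1}$ can be entered only from $e_\ell$. Therefore, for each $\ell$ with $h\le\ell<h'$, a complete walk contains a (witness) step from $e_\ell$ to $e_{\ell+1}$. The program of that step is $\delta_{c_\ell}$.

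\smallskip\noindent\emph{An anchor with only complete walks.}
Write $v\succ v'$ if an incomplete walk from $v$ stops at $v'$. In that case $v'$ has level less than $h'$, so it is low. Every line on a walk is satisfied by a scene and hence asserts no eventuality. By the third condition of Definition~\ref{def:ref}, the relation $\succ$ has no cycle. The set of low anchors is finite and contains the root. So there is a low anchor $v$ all of whose walks are complete.

\smallskip\noindent\emph{Counting.}
Fix a scene $(\bb,\cc,\lambda)$ that satisfies the line of $v$ with depth at most $h$. The body of this line has weight at most $w$; at the root it is empty. By Lemma~\ref{lem:dep}, there is a set $J\subseteq\{h,\dots,h'-1\}$ with
\[
|J|\ge h'-h-2w-1
\]
such that the $c_\ell$ with $\ell\in J$ can be changed freely while the line stays satisfied. The depth is unaffected, so we obtain $2^{|J|}$ complete walks from $v$.

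For each of them, consider the node at which it applies its last rule. This node is $v$ or is reached from $v$ through uncached nodes only. It therefore determines the whole sequence of rule instances on the walk. That sequence, together with $\bb$ and $\lambda$, determines the states denoted by all nominals along the walk, because $\cc$ affects only the labels of edges and not their targets. In particular, it determines which of $\delta_0$ and $\delta_1$ is used to pass from $e_\ell$ to $e_{\ell+1}$, and hence $c_\ell$, for every $\ell\in J$.

The $2^{|J|}$ walks thus give different nodes, and $\log_2S\ge|J|\ge L/(B+1)-2w-1$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
The ABox was defined and shown to be unsatisfiable in Section~\ref{sec:ex}.

For parts 1 and 2, take $\eta=(*,\dots,*)$. In part~1, let a key have a context of weight $w_0$ and a body of weight $w_1$. Since $3(w_0+w_1)<N$, it has at least $N-w_0>3w_1$ open positions and is not tight. Lemma~\ref{lem:main} with $B=0$ and $w=N/3$ gives $\log_2S\ge L-2N/3-1\ge L-N$. In part~2, every key is plain and has an open position, so again $B=0$. The body of a plain line has weight at most $|\cl(\Gamma)|=O(n)$, which gives the claim.

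For parts 3 and 4, choose $\eta$ uniformly from $\{0,1,*\}^N$. A key that fixes some position in both ways is never tight. For any other key, define one \emph{bad} symbol at each position: the opposite bit if the key fixes the position, and $*$ if it does not. The positions at which $\eta$ has the bad symbol are independent, and each has probability $1/3$.

A plain key is tight only if there is no such position, which has probability $(2/3)^N$. So in part~3 some $\eta$ has $B\le(2/3)^NC$. Lemma~\ref{lem:main} with $w=O(n)$ gives the claim.

In part~4, a key is tight only if there are at most $3\cdot N/18=N/6$ such positions. By Hoeffding's inequality~\cite{Hoe}, this has probability at most $\exp(-2N(1/3-1/6)^2)=e^{-N/18}$. So some $\eta$ has $B\le e^{-N/18}C$. Apply Lemma~\ref{lem:main} with $w=N/18$, noting that $2w+1\le N$. \qed
\end{proof}

\subsection{The Upper Bounds}

Let $\Gamma$ be as in Theorem~\ref{thm:upper}. A \emph{type} is a set $t\subseteq\cl(\Gamma)$ that contains exactly one of $\varphi$ and $\ov\varphi$ for each $\varphi\in\cl(\Gamma)$, respects the Boolean connectives and constants, and respects the equivalences for $;$, $\cup$, $?$ and $^*$ from Section~\ref{sec:prel}. There are $2^{O(n)}$ types. The members of $\cl(\Gamma)$ true at a regular state of a pre-model form a type. Write $t\to_\sigma t'$ if $\psi\in t'$ whenever $[\sigma]\psi\in t$.

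Let $\kappa$ assign to each internal nominal $b$ a type containing $b$. A type $t$ is \emph{$\kappa$-admissible} if $t=\kappa(b)$ for every nominal $b\in t$. As long as possible, \emph{eliminate} a $\kappa$-admissible type $t$ that contains a formula $\dm\sigma\varphi$ such that all $\kappa$-admissible $t'$ with $t\to_\sigma t'$ and $\varphi\in t'$ have already been eliminated.

An assignment $a\mapsto t_a$ of types to all nominals of $\Gamma$ is \emph{coherent} if:
\begin{itemize}
\item $\varphi\in t_a$ whenever $a\is\varphi\in\Gamma$, and $t_a\to_\sigma t_{a'}$ whenever $\sigma(a,a')\in\Gamma$;
\item $b\in t_b$ for every internal $b$;
\item every $t_a$ is $\kappa$-admissible, where $\kappa$ is the restriction of the assignment to the internal nominals.
\end{itemize}

\begin{lemma}\label{lem:elim}
In every coherent assignment, some $t_a$ is eliminated for the corresponding $\kappa$.
\end{lemma}

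\begin{proof}
Suppose not. Take as states the $\kappa$-admissible types that are not eliminated. Interpret $\sigma$ by $\to_\sigma$, propositions by membership, and each nominal $a$ of $\Gamma$ by $t_a$. An internal nominal $b$ then belongs to exactly the state that it denotes.

We show that an eventuality-free $\varphi\in t$ is true at $t$, by induction on the length of $\varphi$, not counting negation signs. The atomic and Boolean cases are immediate. The modal cases follow from two claims, proved by an inner induction on $\alpha$ for arbitrary $\psi$.
\begin{enumerate}
\item If $[\alpha]\psi\in t$ and $\alpha$ leads from $t$ to $t'$, then $\psi\in t'$.
\item If $\alpha$ is star-free and $\dm\alpha\psi\in t$, then $\alpha$ leads from $t$ to some $t'$ with $\psi\in t'$.
\end{enumerate}
For atomic $\alpha$, the first claim is the definition of $\to_\sigma$, and the second holds because $t$ was not eliminated. Composition and union use the equivalences respected by types. So does the star, with an induction on the number of iterations. For a test $\gamma?$, both $\gamma$ and $\ov\gamma$ are star-free and shorter than $\varphi$, so the outer hypothesis shows that $\gamma\in t$ iff $\gamma$ is true at $t$.

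By coherence we have built a model of $\Gamma$, a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
For each $\kappa$ and each type $t$ eliminated for $\kappa$, create one node with the plain line
\[
X_{\kappa,t}(y)=\{b\is\psi\mid b\text{ internal},\ \psi\in\kappa(b)\}\cup\{y\is\psi\mid\psi\in t\},
\]
where $y$ is fresh. There are $2^{O((k+1)n)}$ such nodes, and their lines have weight $O((k+1)n)$.

At this node, apply (witness) to the formula $\dm\sigma\varphi$ that caused the elimination, introducing $y'$. Then apply (local), with one conclusion $X_{\kappa,t'}(y')$ for each $\kappa$-admissible $t'$ such that $t\to_\sigma t'$ and $\varphi\in t'$. This is a valid instance: in a pre-model of the premise in which $y'$ denotes a regular state, the type of that state is such a $t'$. Each $t'$ was eliminated before $t$, and (rename) leads to the node of $X_{\kappa,t'}(y)$.

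At the root, apply (local) with one conclusion for each coherent assignment, namely $X_{\kappa,t_a}(a)$ for an $a$ given by Lemma~\ref{lem:elim}. This is valid because a pre-model of $\Gamma$ with regular named states induces a coherent assignment. Again, (rename) leads to the node of $X_{\kappa,t_a}(y)$. Finally, discard the unreachable nodes.

The resulting refutation is acyclic by the order of elimination and has size $2^{O(mn)}$. Only the nodes of the lines $X_{\kappa,t}(y)$ can be cached. Its paths have length $2^{O(n)}$ and its out-degrees are $2^{O(n^2)}$. Unfolding it into a tree therefore gives a refutation of size $2^{2^{O(n)}}$ with no cached node. \qed
\end{proof}

The instances of (local) in this proof are only case distinctions over types followed by passing to a subset. The upper bounds thus do not rely on the full strength of that rule.

\section{Concluding Remarks}\label{sec:conc}

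In the worst case, the relative status of nodes in~\cite{Ng} can be neither removed nor substantially shortened without losing the ExpTime bound, as long as the procedure stays within the rules of Section~\ref{sec:ref}. Unsatisfiability cores, subsumption and the choice of strategy do not change this. The hard ABoxes use a single star, which serves only to impose $\chi$ globally. The obstacle therefore comes from nominals and not from eventualities.

The parameter $C$ counts all entries that are ever reused. It does not measure how many are stored at one time. A depth-first procedure may discard the entries for a complex state after leaving it, but it must then derive new ones for exponentially many other complex states.

Our lower bounds concern refutations and not arbitrary algorithms. They do not cover calculi that introduce new starred formulas, have an induction rule, or create a successor along a union of programs without choosing one of them. We have proved the matching upper bounds only for eventuality-free ABoxes. We also leave open whether the base $3/2$ in Theorem~\ref{thm:lower} can be raised to $2$, which would match the number of assignments to the $kn$ facts.

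\end{document}
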